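# THE EXACT CONSTANT IN GREEDY $m$-TERM APPROXIMATION BY THE HAAR BASIS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Temlyakov proved that the $m$ largest terms of the Haar expansion of $f\in L_p[0,1]$, $1<p<\infty$, approximate $f$ within a constant factor of the best $m$-term error. We find the best possible factor for real-valued functions and every $1<p<\infty$, also for the weak version of the algorithm (Theorems 2.2 and 3.1). It is the supremum of an elementary function of two variables, and it is the same for conjugate exponents.

For the ordinary greedy algorithm the factor equals $p^*/\ln 2-2.162\ldots+o(1)$ as $p^*:=\max(p,p/(p-1))\to\infty$ (Theorem 3.2). Earlier estimates determined its order of growth. For bases equivalent to the Haar basis we obtain an explicit upper bound (Theorem 2.1).

## 1. INTRODUCTION

We study nonlinear approximation in the real space $L_p:=L_p[0,1]$, $1<p<\infty$. The error of best $m$-term approximation with respect to a basis $\Psi=\{\psi_I\}$ is
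$$\sigma_m(f,\Psi)_p:=\inf_{|\Gamma|=m}\ \inf_{c_I}\Big\|f-\sum_{I\in\Gamma}c_I\psi_I\Big\|_p .$$
Let $\mathcal H=\{H_I\}$ be the Haar basis. The constant function has index $[0,1]$. Each other $H_I$ is supported on a half-open dyadic interval $I$ and is positive on its left half. We always use normalized coefficients:
$$f=\sum_I f_IH_{I,p},\qquad H_{I,p}:=H_I/\|H_I\|_p .$$
For $0<t\le1$, the weak greedy algorithm takes any set $\Lambda$ of $m$ indices with
$$\min_{I\in\Lambda}|f_I|\ge t\max_{I\notin\Lambda}|f_I| \tag{1.1}$$
and returns $G_m^{p,t}(f):=\sum_{I\in\Lambda}f_IH_{I,p}$. The case $t=1$ is the ordinary greedy algorithm. Let $C(p,t)$ be the least constant such that
$$\|f-G_m^{p,t}(f)\|_p\le C(p,t)\,\sigma_m(f,\mathcal H)_p$$
for all $f$, all $m$ and all admissible $\Lambda$.

Temlyakov [T, Theorems 2.1 and 2.2] proved that $C(p,t)<\infty$ and deduced a corresponding inequality for bases equivalent to $\mathcal H$. This led to the theory of greedy bases [KT]. Karcher, Scheffler and Spodarev [KSS] traced the constants in his proof. Put
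$$p^*:=\max\Big(p,\frac p{p-1}\Big),\qquad q:=\min\Big(p,\frac p{p-1}\Big),\qquad d:=\frac{2^{1/q}-1}{2^{1/p^*}-1}.$$
The best earlier estimates known to us are those of Albiac, Ansorena and Berná [AAB]:
$$d\le C(p,1)\le K_{su}(p)+\frac8{(2^{1/q}-1)(2^{1/p^*}-1)} . \tag{1.2}$$
Here $K_{su}(p)\le p^*-1$ is the supremum of the norms of the coordinate projections. Thus $C(p,1)$ has order $p^*$. Those authors remark that computing it exactly for $p\ne2$ "seems hopeless". Under an equivalent norm the constant can be reduced to $1+\epsilon$ [DKOSZ] and even to $1$ [AABB]. We keep the usual norm.

We compute $C(p,t)$ for all $p$ and $t$. With $\lambda:=d/t$, define
$$K(p,t):=\sup_{x>0,\ 0<y<1}\left(\frac{\lambda^q(x+y)+yx^q+xy^q}{y(1+x)^q+x(1-y)^q}\right)^{1/q}. \tag{1.3}$$
In Section 2 we prove that $C(p,t)\le K(p,t)$. In Section 3 we construct matching examples, and so obtain
$$C(p,t)=K(p,t),\qquad 1<p<\infty,\quad 0<t\le1 .$$
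We also show there that
$$C(p,1)=\frac{p^*}{\ln2}+\frac16-\log_2\frac{8e\ln2}3+o(1),\qquad p^*\to\infty .$$
For example, $3.60<C(4,1)=C(4/3,1)<3.66$, whereas the upper bound in (1.2) exceeds $62$.

The upper estimate uses Burkholder's method of special functions [B], which Choi [C] applied to multipliers with values in $[0,1]$. Our special function has an additional nonhomogeneous term that accounts for the number of exchanged coefficients. Without the term containing $\lambda$, the extremal problem (1.3) is that of the norm of $f\mapsto f-\int f$. Its solution by two-valued functions is known, see [F], [P]. Inequality (2.12) below resembles the pointwise inequalities used for the Hardy operator minus the identity, see [S]. The examples in Section 3 build on the nested intervals used in [AAB] for the lower bound in (1.2).

## 2. GREEDY ALGORITHMS FOR THE HAAR BASIS AND EQUIVALENT BASES

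Suppose that a basis $\Psi$ of $L_p$ satisfies, with positive $C_1,C_2$ and for all finite sums,
$$C_1\Big\|\sum c_IH_I\Big\|_p\le\Big\|\sum c_I\psi_I\Big\|_p\le C_2\Big\|\sum c_IH_I\Big\|_p . \tag{2.1}$$
Let $G_m^p(f,\Psi)$ be a sum of $m$ terms of largest norm in the expansion of $f$ in $\Psi$.

**Theorem 2.1.** *Let $1<p<\infty$ and assume (2.1). Every real $f\in L_p$ satisfies*
$$\|f-G_m^p(f,\Psi)\|_p\le\frac{C_2}{C_1}\,K\Big(p,\frac{C_1}{C_2}\Big)\,\sigma_m(f,\Psi)_p .$$

This constant is best possible for $\Psi=\mathcal H$, $C_1=C_2=1$. We make no such claim for other bases.

*Proof.* We use the reduction from [T]. The isomorphism $\psi_I\mapsto H_I$ turns a greedy set for $\Psi$ into a set satisfying (1.1) with $t=C_1/C_2$. It changes ratios of norms by a factor of at most $C_2/C_1$. It therefore suffices to prove the next theorem.

**Theorem 2.2.** *Let $1<p<\infty$ and $0<t\le1$. For every real $f\in L_p$ and every choice of $\Lambda$ in (1.1),*
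$$\|f-G_m^{p,t}(f)\|_p\le K(p,t)\,\sigma_m(f,\mathcal H)_p .$$

*Proof.* For $p=2$ we have $K(2,t)=1/t$, and the assertion follows from Parseval's identity. From now on we fix $p>2$ and treat $L_p$ and $L_q$, $q=p/(p-1)$, together. Write $x^{\langle p-1\rangle}:=|x|^{p-2}x$ and $x_+:=\max(x,0)$, and put
$$z:=\big((p-1)\lambda^{-p}\big)^{1/(p-2)},\qquad \varepsilon:=0.18\,(p-1)(p-2)z^2 .$$
Since $\sinh x/x$ increases for $x>0$, we have $\lambda\ge d\ge(p-1)2^{(p-2)/(2p)}$. Together with $\ln(p-1)\ge2(p-2)/p$ and four terms of the exponential series, this gives
$$\frac1z\ge\sqrt2\,(p-1)e^{2/p}\ge\sqrt2\Big(p+1-\frac2{3p^2}-\frac4{3p^3}\Big).$$
Hence
$$1/z\ge\sqrt2\,(p+2/3),\qquad z<0.266,\qquad pz<0.708 . \tag{2.2}$$

The proof rests on two lemmas. The first locates the extremum in (1.3), and the second is the main inequality.

**Lemma 2.1.** *There are numbers $0<\kappa<1$ and $0<u_1<1\le r<u_2$ such that*
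$$\kappa u^{p-1}-1=\lambda^p(u-r)^{\langle p-1\rangle}=\frac{(p-1)(u-1)}r\qquad\text{for }u=u_1,u_2 . \tag{2.3}$$
*With $\tau:=r-1$, they satisfy*
$$1-\kappa\le3\varepsilon,\qquad p\tau\le0.27(p-2)z, \tag{2.4}$$
$$r-u_1\le u_2-r,\qquad u_2-u_1\le2z,\qquad u_1\ge1-z,\qquad u_2\le1+1/p . \tag{2.5}$$

We fix these numbers. From (2.3) we get
$$\kappa u^p-\lambda^p|u-r|^p=pu-(p-1)\qquad\text{for }u=u_1,u_2 . \tag{2.6}$$

**Lemma 2.2.** *Let $F=\sum a_IH_{I,p}$ and $g=\sum b_IH_{I,p}$ belong to $L_p$, with all $|a_I|\le1$. Suppose that $a_I$ lies between $0$ and $b_I$, endpoints included, for every $I$ outside a finite set $Q$. Then*
$$\kappa\|F\|_p^p+\lambda^p\sum_{I\notin Q}\big(|b_I|^p-|a_I|^p\big)\le\lambda^p\|g\|_p^p+d^p|Q| .$$

*Proof of Lemma 2.1.* For $\beta\in[0,1]$ define $N\ge1$ and $\alpha\in[0,1]$ by
$$(1\pm\beta)^{p-1}=N(1\pm\alpha).$$
Then $\alpha=\tanh((p-1)\operatorname{artanh}\beta)$, so $\beta\le\alpha\le(p-1)\beta$. Let $h\in(0,z]$ be the unique solution of
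$$rNh^{p-2}=z^{p-2},\qquad r:=1+h(\alpha-\beta).$$
It depends continuously on $\beta$. Put $u_1:=1-h(1-\alpha)$ and $u_2:=1+h(1+\alpha)$. Then $r-u_1=h(1-\beta)$ and $u_2-r=h(1+\beta)$, so the second equality in (2.3) holds.

Let $x:=h/(1+h\alpha)\le z$. Consider the probability density on $[-1,1]$ proportional to $(1+xy)^{-p}$, and denote its mean by $-M$. Then $0<M<1$. By the intermediate value theorem we can choose $\beta\in(0,1)$ so that
$$M=\alpha+\frac{\alpha-\beta}{p-2}. \tag{2.7}$$
This says that
$$\int_{u_1}^{u_2}\Big(u-1+\frac\tau{p-2}\Big)u^{-p}\,du=0 .$$
The integrand is a nonzero constant multiple of the derivative of $u^{1-p}(r+(p-1)(u-1))$. Hence this function has the same positive value at $u_1$ and $u_2$. Calling that value $\kappa r$, we obtain (2.3). Thus $\ell(u):=1+(p-1)(u-1)/r$ is the chord of the strictly convex function $\kappa u^{p-1}$ over $[u_1,u_2]$. In particular, $\kappa<\ell(1)=1$.

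Let $\mu$ be the second moment of the above density. The even part of the density increases with $|y|$, so $1/3\le\mu\le1$. Integrating the derivative of $(1-y^2)(1+xy)^{1-p}$ gives
$$2M=x\big(2\mu+(p-1)(1-\mu)\big).$$
Therefore $\alpha\le M\le z\max(1,p/3)<0.27$, and (2.5) follows from (2.2). Since $\alpha\ge\frac{p-1}{p-2}(\alpha-\beta)$, relation (2.7) gives $M\ge p\tau/((p-2)h)$. This proves the bound for $\tau$.

Finally, the Hermite–Genocchi formula for the error of linear interpolation gives
$$1-\kappa=\tfrac12(p-1)(p-2)h^2(1-\alpha^2)\,\mathbb E(\kappa Y^{p-3}),$$
where $Y$ is a random variable in $[u_1,u_2]$ with mean $(u_1+1+u_2)/3=1+2h\alpha/3$. If $p\ge3$, then
$$\mathbb E(\kappa Y^{p-3})\le\big(\mathbb E(\kappa Y^{p-1})\big)^{\frac{p-3}{p-1}}\le\ell(\mathbb EY)\le1+\alpha/2,$$
and $(1-\alpha^2)(1+\alpha/2)\le17/16$. If $p<3$, then $\mathbb E(\kappa Y^{p-3})\le(\mathbb EY^{-1})^{3-p}$, and
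$$\mathbb EY^{-1}\le\frac{u_1+u_2-\mathbb EY}{u_1u_2}=\frac{1+4h\alpha/3}{(1+h\alpha)^2-h^2}\le\frac1{1-h^2}<1.08 .$$
In both cases $1-\kappa\le0.54(p-1)(p-2)z^2=3\varepsilon$. ∎

*Proof of Lemma 2.2.* We construct a special function in two steps, starting with its homogeneous part.

By (2.3) and (2.6), the line $pu-(p-1)$ is tangent to $V(u):=\kappa|u|^p-\lambda^p|u-r|^p$ at $u_1$ and $u_2$. Since $\kappa<\lambda^p$, the function $V''$ has exactly two zeros and is positive only between them. By Rolle's theorem both zeros lie in $(u_1,u_2)$, and the line meets the graph nowhere else. Hence the line majorizes $V$. Replacing $V$ by the line on $[u_1,u_2]$ produces a concave $C^1$ function.

For $(u,v)\in\mathbb R^2$ put $s:=(u-v)/r$, and let $\mathcal K$ be the double cone where $s\neq0$ and $u_1\le u/s\le u_2$. Define
$$U(u,v):=\begin{cases}pu\,s^{\langle p-1\rangle}-(p-1)|s|^p,&(u,v)\in\mathcal K,\\ \kappa|u|^p-\lambda^p|v|^p,&(u,v)\notin\mathcal K .\end{cases}$$
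This function is even, homogeneous of degree $p$, of class $C^1$, and concave in the direction $(1,1)$. Moreover,
$$\kappa|u|^p-\lambda^p|v|^p\le U(u,v)\le|u|^p . \tag{2.8}$$
By (2.2) and (2.5), $|v|<|u|$ on $\mathcal K$. We need two finer properties of $U$.

**Lemma 2.3.** *If $0\le a\le b$, then for all $u,v$*
$$\tfrac12\big(U(u+a,v+b)+U(u-a,v-b)\big)\le U(u,v)-\lambda^p(b^p-a^p).$$

*Proof.* For $b=a$ this is the concavity noted above. Let $b>a$. On a line with direction $(a,b)$, regard $k:=-U_v/(p\lambda^p)$ as a function of the second coordinate. We shall prove that
$$k(y)-k(x)\ge2^{2-p}(y-x)^{p-1},\qquad x\le y. \tag{2.9}$$
This bounds the derivative in $b$ of the left side of the lemma by $-p\lambda^pb^{p-1}$, and the lemma follows by integration.

Outside the interior of $\mathcal K$ we have $k(y)=y^{\langle p-1\rangle}$, and (2.9) is elementary for this function. The quantity $bu-av$ is constant on the line and has the sign of $s$ on $\mathcal K$. By evenness we may thus assume that the line meets $\mathcal K$ in a single segment $x_0\le y\le y_0$, on which $s>0$. Here $x_0<0<y_0$.

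Along this segment $s$ decreases, $u$ does not decrease, and $u=s=s_0$ at one interior point. Hence $\sigma:=s/s_0$ decreases from some $\sigma_1\le1/u_1$ to some $\sigma_2\ge1/u_2$. The function $k$ is a positive multiple of $s^{p-2}(u-s)$, and therefore of $\sigma^{p-2}(1-\sigma)$. Thus $k'$ is a positive multiple of $\sigma^{p-3}((p-1)\sigma-p+2)$. Since $(p-2)u_2<p-1$, the function $k$ is increasing and concave on $[x_0,y_0]$.

Direct differentiation shows that the inequality $-(y_0-x)k''(x)\le(p-2)k'(x)$ is equivalent to
$$\frac1{\sigma_2}+\frac{p-3}\sigma\le p-1 .$$
This holds by (2.5): the left side is at most $(p-2)u_2$ if $p\ge3$, and at most $u_2-u_1+(p-2)u_1$ if $p<3$. Integrating, we obtain for $y=y_0$
$$(y-x)k'(x)\le(p-1)\big(k(y)-k(x)\big),\qquad x_0<x<y_0 . \tag{2.10}$$

By (2.5), $|x_0|/y_0\le\sigma_1/\sigma_2\le u_2/u_1$. Also
$$\ln\frac{u_2}{u_1}\le\frac{2z}{1-z}\le\frac2p\le\frac{\ln(p-1)}{p-2}.$$
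Concavity and (2.10) therefore give, for $x_0<x<y_0<y$,
$$k'(x)\le(p-1)\frac{y_0^{p-1}+|x_0|^{p-1}}{y_0+|x_0|}\le(p-1)^2y_0^{p-2}\le(p-1)k'(y).$$
So (2.10) holds for every $y\ge y_0$. For such $y$, the ratio $(k(y)-k(x))/(y-x)^{p-1}$ is then nondecreasing in $x\in[x_0,y_0)$. As (2.9) is known at $x=x_0$, it holds whenever $y\notin(x_0,y_0)$.

For the remaining $y$, the difference between the two sides of (2.9) is concave in $y$ on $[\max(x,x_0),y_0]$ and nonnegative at both endpoints. ∎

Put
$$\mathcal E(u,v):=U(u,v)-|u|^p+\lambda^p|v|^p,\qquad \nu:=0.3z .$$

**Lemma 2.4.** *If $u\ge0$ and $\mathcal E(u,v)>0$, then $-\nu u\le v<0$ and*
$$\mathcal E(u,v)\le\lambda^p\big(|v|^p-(|v|-\tau u)_+^p\big)\le(p-2)\lambda^p(\nu u)^p .$$
*Consequently, for all $u,v$,*
$$-3\varepsilon|u|^p\le\mathcal E(u,v)\le\tfrac12\varepsilon|u|^p . \tag{2.11}$$

*Proof.* Outside the interior of $\mathcal K$ we have $\mathcal E\le0$. By homogeneity we may assume that $s=1$, $u\in[u_1,u_2]$ and $v=u-r$. Then
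$$\mathcal E=\lambda^p|v|^p-\mathcal B(u),\qquad \mathcal B(u):=u^p-1-p(u-1)\ge0 .$$
The ratio $\mathcal B(u)/(u-1)^2$ increases with $u$, and $\mathcal E\le0$ at $u_1$. Using (2.3), we get
$$\mathcal B(u)\ge A_0(u-1)^2,\qquad A_0:=\frac{\lambda^p(r-u_1)^p}{(1-u_1)^2}=\frac{(p-1)(r-u_1)}{r(1-u_1)}\ge p-1 .$$

If $v\ge0$, convexity and (2.3) give $\lambda^pv^{p-1}\le(p-1)(u-1)$. Since $v\le u-1$, this implies $\mathcal E\le0$. So $v<0$.

Put $y_*:=0.27z$. The concave function $\sqrt{A_0}\,(y-\tau)-(\lambda y)^{p/2}$ vanishes at $y=r-u_1$. It is nonnegative at $y_*$, because (2.4) and $(2/p)^2\ge e^{2-p}$ give
$$A_0(y_*-\tau)^2\ge(p-1)(2/p)^2y_*^2\ge(p-1)\,0.27^{p-2}y_*^2=\lambda^py_*^p .$$
Thus $\mathcal E\le0$ when $y_*\le|v|\le r-u_1$. It follows that $|v|<y_*$. Then $u>0.9$, and so $|v|\le\nu u$.

Next, $|v|-\tau u=r(1-u)$. If $u<1$, then $r(1-u_1)\le r-u_1$ yields
$$\lambda^pr^p(1-u)^p\le A_0(1-u)^2\le\mathcal B(u).$$
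This proves the first upper bound for $\mathcal E$, which is trivial for $u\ge1$. The second follows from the mean value theorem and $p\tau\le(p-2)\nu$. Finally, (2.11) follows from (2.4), (2.8) and $(p-2)\lambda^p\nu^p=0.3^p(p-1)(p-2)z^2\le\varepsilon/2$. ∎

The second step uses the dyadic structure. Put $\rho:=2^{-1/p}$ and $R:=(2^{1/p}-1)^{-1}>1+\sqrt2$. Then $\rho(R+1)=R$ and $\rho(R-1)=d$. The function
$$\gamma(u,a):=\tfrac12\big(|u+a|^p+|u-a|^p\big)-|u|^p$$
is nondecreasing in $|u|$ and in $|a|$, so $\gamma(u,a)\ge|a|^p$. Also
$$\gamma(R,1)=d^p=\tfrac12(R-1)^p\le\tfrac14R^p .$$
Define
$$\gamma_1(x):=\tfrac12\big((1+x)^{p-1}+(1-x)^{p-1}\big)-1,\qquad c_1:=\gamma_1(1/R),\qquad c:=(R+1)c_1,$$
$$\theta_1:=0.39\,e^{-2.8/(R+1)},\qquad \theta:=\theta_1/(R+1).$$

**Lemma 2.5.** *We have*
$$\gamma(u,a)+c\big(\tfrac12(u+a)^p-u^p\big)\le d^pa^p,\qquad 0\le a\le u, \tag{2.12}$$
$$\gamma(u,1)\le d^p-c_1\big(R^p-\max(u,1)^p\big),\qquad 0\le u\le R, \tag{2.13}$$
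$$\varepsilon\le\theta_1c_1=\theta c,\quad\ \theta<0.052,\quad\ (\tfrac14+6\theta)(1+4\theta_1)\le1,\quad\ (\tfrac14+3\theta)R^p\ge2^{p-1}. \tag{2.14}$$

*Proof.* In (2.12) we may take $a=1$. The derivative of the left side in $u$ is
$$pu^{p-1}\Big[\gamma_1(1/u)+c\big(\tfrac12(1+1/u)^{p-1}-1\big)\Big].$$
The bracket decreases for $u\ge1$ and vanishes at $u=R$. So the maximum is attained at $R$, where the value is $d^p$. Inequality (2.13) follows from $\gamma_u(u,1)=pu^{p-1}\gamma_1(1/u)\ge c_1pu^{p-1}$ on $[1,R]$.

For $0\le y<1$ we have $\frac12((1+y)^{p-3}+(1-y)^{p-3})\ge1-y^2$. This follows from convexity if $p\notin(3,4)$, and from the arithmetic–geometric mean inequality otherwise. Taylor's formula now gives
$$c_1\ge\frac{(p-1)(p-2)}{2R^2}\Big(1-\frac1{6R^2}\Big)\ge0.97\,\frac{(p-1)(p-2)}{2R^2}.$$
Moreover,
$$\frac p{\ln2}=\frac1{\ln(1+1/R)}\ge\sqrt{R(R+1)}\ge R+0.45,$$
so (2.2) implies $1/z\ge0.98(R+1.4)$. Put $y:=1/(R+1)$. Since $\ln(1+1.4/R)\ge1.4y$,
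$$\frac\varepsilon{c_1}\le\frac{0.36}{0.97}(zR)^2\le\frac{0.36}{0.97\cdot0.98^2}\,e^{-2.8y}\le\theta_1 .$$
Next, $\theta=y\theta_1\le0.39/(2.8e)<0.052$, and
$$(\tfrac14+6\theta)(1+4\theta_1)=\tfrac14+0.39(1+6y)e^{-2.8y}+24\cdot0.39^2\,ye^{-5.6y}.$$
The last two terms are largest at $y=4/21$ and $y=5/28$, where they are less than $1/2$ and $1/4$ respectively.

For the last inequality in (2.14) it suffices to have $(\frac14+3\theta)R^2\ge2$. This is clear if $R\ge3$. If $R<3$, then $0.25\le y\le0.3$, so $\theta>0.04$, while $R^2>5.8$. ∎

We can now complete the special function. Let
$$\chi(v):=\lambda^p\big(y^p-(y-\tau R)_+^p\big),\qquad\text{where } y=\min\big((-v)_+,\,2\nu R\big).$$
This is a nondecreasing function of $(-v)_+$, and
$$0\le\chi\le p\lambda^p\tau R\,(2\nu R)^{p-1}\le\tfrac12\,0.6^p(p-1)(p-2)z^2R^p\le\varepsilon R^p .$$
On the strip $|u|\le R$ put $T:=(\frac14+5\theta)R^p$ and
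$$Z(u,v):=c(|u|^p-T)+\chi(v\operatorname{sgn}u)-\mathcal E(u,v)-\varepsilon R^p,\qquad W:=U+Z_+ .$$
Both functions are even. By Lemma 2.4, $\mathcal E(u,v)\le\chi(v\operatorname{sgn}u)$ on the strip. With (2.11) and (2.14) this gives
$$c\big(|u|^p-T-\theta R^p\big)\le Z(u,v)\le c\big((1+3\theta)|u|^p-T\big). \tag{2.15}$$
Since $(\frac14+3\theta)(1+3\theta)\le\frac14+5\theta$, we have in particular
$$Z(u,v)>0\quad\Longrightarrow\quad|u|^p>(\tfrac14+3\theta)R^p\ge2^{p-1}. \tag{2.16}$$

**Lemma 2.6.** *Let $|u|\le R$ and $|a|\le1$, and put*
$$P=(u,v),\qquad P'=(u',v')=\rho(u+a,v+b),\qquad P''=(u'',v'')=\rho(u-a,v-b).$$
*Then $|u'|,|u''|\le R$, and $\Delta:=W(P')+W(P'')-W(P)$ satisfies*

(i) $\Delta\le-\lambda^p(|b|^p-|a|^p)$ *if $a$ lies between $0$ and $b$;*

(ii) $\Delta\le d^p$ *if $|a|=1$ and $b$ is arbitrary.*

*Proof.* The first assertion follows from $\rho(R+1)=R$. By symmetry we may assume $u\ge0$ and $a\ge0$, and in (i) also $b\ge a$. If $Z$ is positive at $P'$ or at $P''$, then (2.16) gives $u+a>2$, so $u>1\ge a$. In the case $Z(P')>0\ge Z(P'')$, the inequality $W(P)\ge U(P)+Z(P)$ and (2.12) yield
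$$\Delta\le d^pa^p-\lambda^p\gamma(v,b)+\mathcal E(P'')+\chi(v')-\chi(v). \tag{2.17}$$

(i) By Lemma 2.3 and homogeneity, the assertion holds whenever
$$Z(P')_++Z(P'')_+\le Z(P)_+ . \tag{2.18}$$
This is trivial if both terms on the left vanish. Suppose both are positive. We have $|u'|^p+|u''|^p=u^p+\gamma(u,a)\le u^p+R^p/4$ and
$$(1+3\theta)(u^p+R^p/4)\le u^p+T-\theta R^p .$$
So (2.18) follows from (2.15).

Suppose exactly one term is positive, and let $w$ be the first coordinate of the corresponding point. By (2.16) and $\theta<0.052$,
$$(1+3\theta)w^p+\theta R^p\le\Big(1+3\theta+\frac\theta{1/4+3\theta}\Big)w^p\le1.3\,w^p .$$
If $1.3w^p\le u^p$, then (2.15) again gives (2.18).

There remains the case $1.3w^p>u^p$. Since $|u''|^p\le u^p/2$, the point in question is $P'$, and $(1+a/u)^p>2/1.3$. Thus $a>0.43u/p$, and (2.2) gives $\nu u\le a/2\le b/2$. We claim that
$$\mathcal E(P'')\le\lambda^p\big(\gamma(v,b)-b^p\big).$$
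The right side is nonnegative. If $\mathcal E(P'')>0$, Lemma 2.4 gives $v\ge b/2$ and $\mathcal E(P'')\le\frac12(p-2)\lambda^p(b/2)^p$. On the other hand,
$$\gamma(v,b)-b^p\ge\gamma(b/2,b)-b^p=\tfrac12(3^p-1-2^{p+1})(b/2)^p\ge\tfrac12(p-2)(b/2)^p .$$
This proves the claim. Since $b\ge0$, we also have $\chi(v')\le\chi(v)$. Now (2.17) gives $\Delta\le d^pa^p-\lambda^pb^p$, and (i) follows from $d\le\lambda$.

(ii) Here $a=1$ and $|u''|^p\le d^p\le R^p/4$, so $Z(P'')\le0$.

Suppose first that $Z(P')\le0$. By (2.15), $(u')^p\le S:=(\frac14+6\theta)R^p$. Also $u\le u'$, $|u''|\le u'$ and $S\ge1$. From (2.11), (2.13) and (2.14) we get
$$\begin{aligned}\Delta&\le\gamma(u,1)-\lambda^p\gamma(v,b)+\mathcal E(P')+\mathcal E(P'')-\mathcal E(P)\\&\le d^p-c_1(R^p-S)+4\theta_1c_1S\le d^p .\end{aligned}$$

Suppose now that $Z(P')>0$. By (2.17) it is enough to prove
$$\mathcal E(P'')+\chi(v')\le\chi(v)+\lambda^p\gamma(v,b). \tag{2.19}$$
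If $v\le-2\nu R$, then $\chi(v)$ is the maximum of $\chi$, and (2.19) is clear unless $\mathcal E(P'')>0$. In that event Lemma 2.4 gives $|v-b|\le\nu R$, hence $|b|\ge|v-b|$, and
$$\mathcal E(P'')\le\lambda^p|v-b|^p\le\lambda^p|b|^p\le\lambda^p\gamma(v,b).$$

If $v>-2\nu R$, consider
$$D(x,y):=\lambda^p\big(y_+^p+(-y-\tau x)_+^p\big).$$
This function is convex, positively homogeneous of degree $p$, and nonincreasing in $x$. The definition of $\chi$ gives
$$\chi(v)=\lambda^p|v|^p-D(R,v),\qquad \chi(v')\le\lambda^p|v'|^p-D(R,v').$$
Lemma 2.4 and $0\le u''\le d$ give $\mathcal E(P'')\le\lambda^p|v''|^p-D(d,v'')$. Finally,
$$D(R,v')+D(d,v'')=\tfrac12\big(D(R+1,v+b)+D(R-1,v-b)\big)\ge D(R,v).$$
These four relations imply (2.19). ∎

We resume the proof of Lemma 2.2. By convexity of $\|F\|_p^p$ we may assume that $|a_I|=1$ on $Q$. For a half-open dyadic interval $I$ put
$$P_I:=|I|^{1/p-1}\Big(\int_IF,\ \int_Ig\Big).$$
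The two halves of $I$ correspond to the points $\rho(P_I\pm(a_I,b_I))$. The initial point is $P_{[0,1)}=(a_0,b_0)$, where $a_0,b_0$ are the coefficients of the constant function. Hence all the $P_I$ lie in the strip $|u|\le R$.

By (2.16), $W(a_0,b_0)=U(a_0,b_0)$. This is at most $1\le d^p$ by (2.8). If $[0,1]\notin Q$, it is at most $-\lambda^p(|b_0|^p-|a_0|^p)$, by Lemma 2.3 at the origin. Summing the inequalities of Lemma 2.6 gives
$$\sum_{|I|=2^{-n}}W(P_I)\le d^p|Q|-\lambda^p\sum_{I\notin Q,\ |I|>2^{-n}}\big(|b_I|^p-|a_I|^p\big),\qquad n\ge1.$$
By (2.8), the left side is at least $\kappa\|F_n\|_p^p-\lambda^p\|g_n\|_p^p$, where $F_n$ and $g_n$ are the Haar sums over $|I|>2^{-n}$. Letting $n\to\infty$ proves Lemma 2.2. ∎

It remains to deduce Theorem 2.2. Put $K_0:=\lambda\kappa^{-1/p}$. Let $\zeta$ be a function on $[0,1]$ with values $u_1,u_2$ and mean $1$. Integrating (2.6) gives
$$\kappa\|\zeta\|_p^p=1+\lambda^p\|\zeta-r\|_p^p . \tag{2.20}$$
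The fraction in (1.3) equals
$$\frac{\lambda^q+\|\eta-1\|_q^q}{\|\eta\|_q^q} \tag{2.21}$$
for a function $\eta$ with values $1+x$, $1-y$ and mean $1$. By (2.3), $\eta:=\kappa\zeta^{p-1}$ is such a function, and $|\eta-1|^q=\lambda^{p+q}|\zeta-r|^p$. By (2.20), the value of (2.21) for this $\eta$ is $\lambda^q\kappa^{1-q}=K_0^q$. Thus $K_0\le K(p,t)=K(q,t)$. We prove the theorem with the constant $K_0$.

Let $f$ belong to $L_p$ or to $L_q$, with coefficients normalized in that space. Let $F$ be the remainder after removing the terms indexed by $\Lambda$. Let $g=f-\sum_{I\in\Gamma}c_IH_I$, where $|\Gamma|=m$ and the $c_I$ are arbitrary. We may assume that $\max_{I\notin\Lambda}|f_I|=1$. Put
$$A:=\Lambda\setminus\Gamma,\qquad B:=\Gamma\setminus\Lambda,\qquad X:=(\Lambda\cup\Gamma)^c .$$
Then $|A|=|B|$, $g_I=f_I$ on $X\cup A$, and $|f_I|\ge t$ on $A$.

In $L_p$ we apply Lemma 2.2 with $Q=B$ and obtain
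$$\kappa\|F\|_p^p+\lambda^pt^p|A|\le\lambda^p\|g\|_p^p+d^p|B| .$$
Since $\lambda t=d$, this says that $\|F\|_p\le K_0\|g\|_p$.

In $L_q$ we take a finite sum $\phi=\sum\phi_IH_{I,p}$ with $\int F\phi\ne0$. The continuous function
$$s\mapsto\sum_X(|\phi_I|-s)_++\sum_B|\phi_I|-st|A|$$
is positive at $0$ and nonpositive for large $s$. After rescaling $\phi$ we may therefore assume that
$$\sum_X(|\phi_I|-1)_++\sum_B|\phi_I|=t|A| . \tag{2.22}$$
Define $\Phi=\sum\Phi_IH_{I,p}$ by $\Phi_I=\min(|\phi_I|,1)\operatorname{sgn}\phi_I$ on $X$, $\Phi_I=\operatorname{sgn}f_I$ on $A$, and $\Phi_I=0$ elsewhere. Since $|f_I|\le1$ on $X\cup B$, relation (2.22) gives
$$\int F\phi\le\sum_Xf_I\Phi_I+t|A|\le\int g\Phi .$$
For $x\ge0$ we have $x^p\ge t^p+pt^{p-1}(x-t)$ and $(x^p-1)_+\ge pt^{p-1}(x-1)_+$. With (2.22) these give
$$\sum_B|\phi_I|^p+\sum_X(|\phi_I|^p-1)_+\ge t^p|A| .$$
Lemma 2.2 for the pair $\Phi,\phi$ with $Q=A$ now shows that $\|\Phi\|_p\le K_0\|\phi\|_p$. Hence $\int F\phi\le K_0\|g\|_q\|\phi\|_p$, and so $\|F\|_q\le K_0\|g\|_q$. We have proved
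$$\max\big(C(p,t),C(q,t)\big)\le K_0\le K(p,t), \tag{2.23}$$
and with it Theorems 2.2 and 2.1. ∎

## 3. SHARPNESS AND SIZE OF THE CONSTANT

We first describe a construction that works for every exponent. Put
$$\delta_p:=\frac{2^{1-1/p}-1}{2^{1/p}-1}.$$
Thus $\delta_p=d$ for $p\ge2$ and $\delta_p=1/d$ for $p\le2$.

**Lemma 3.1.** *Let $1<p<\infty$, $0<t\le1$ and $a\in\mathbb R$, and let $\varphi\in L_p$ have mean zero. Then*
$$C(p,t)^p\ge\frac{\|\delta_p+\varphi\|_p^p}{t^p+\|a\delta_p+\varphi\|_p^p}\qquad\text{and}\qquad C(p,t)^p\ge\frac{1+\|\varphi\|_p^p}{\|t\delta_p+\varphi\|_p^p}. \tag{3.1}$$

*Proof.* By density we may assume that $\varphi$ is a Haar polynomial. Replacing $\varphi(x)$ by $\varphi(2^Nx\bmod1)$ preserves its distribution and multiplies its largest normalized coefficient by $2^{-N/p}$. So we may also assume that all $|\varphi_I|\le1$.

Put $I_j:=[0,2^{-j})$, $J_j:=I_j\setminus I_{j+1}$ and $w_n:=\sum_{j=1}^nH_{I_j,p}$. On $J_j$, $j\le n$, the function $|J_j|^{1/p}w_n$ equals the constant
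$$2^{-(j+1)/p}\Big(\sum_{i=1}^{j-1}2^{i/p}-2^{j/p}\Big),$$
which tends to $\delta_p$ as $j\to\infty$. The integral of $|w_n|^p$ over $I_{n+1}$ is bounded in $n$.

Transfer $\varphi$ affinely to each of $J_1,\dots,J_n$, multiply the copy on $J_j$ by $|J_j|^{-1/p}$, and denote the sum by $\varphi_n$. Its coefficients have modulus at most $1$, and
$$\lim_{n\to\infty}n^{-1}\|aw_n+\varphi_n\|_p^p=\|a\delta_p+\varphi\|_p^p\qquad\text{for every }a\in\mathbb R. \tag{3.2}$$
Finally, let $v_n$ be a sum of $n$ functions $H_{I,p}$ with disjoint supports in $[1/2,1)$. Then $\|v_n\|_p^p=n$. The expansions of $w_n$, $\varphi_n$ and $v_n$ have no index in common.

For $f=w_n+\varphi_n+tv_n$ we may take $G_n^{p,t}(f)=tv_n$, while $\sigma_n(f,\mathcal H)_p\le\|aw_n+\varphi_n+tv_n\|_p$. By (3.2) this gives the first inequality.

For $f=tw_n+\varphi_n+v_n$ we may take $G_n^{p,t}(f)=tw_n$, while $\sigma_n(f,\mathcal H)_p\le\|tw_n+\varphi_n\|_p$. This gives the second. ∎

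**Theorem 3.1.** *For the Haar basis of real $L_p[0,1]$, $1<p<\infty$, and every $0<t\le1$,*
$$C(p,t)=K(p,t).$$
*In particular, $C(p,t)=C(p/(p-1),t)$.*

*Proof.* For $p=2$ take $\varphi=0$ in the second inequality of (3.1). Let $p>2$, and keep the notation of Section 2. In the first inequality of (3.1) take $\varphi=d(\zeta-1)$ and $a=1-r$. By (2.20),
$$C(p,t)^p\ge\frac{\lambda^p\|\zeta\|_p^p}{1+\lambda^p\|\zeta-r\|_p^p}=K_0^p .$$
Next apply the second inequality with exponent $q$ and $\varphi=(\eta-1)/\lambda$, where $\eta$ has mean $1$. Since $t\delta_q=1/\lambda$, its right side is (2.21). Hence $C(q,t)\ge K(p,t)$. Together with (2.23), these bounds give
$$C(p,t)=C(q,t)=K(p,t)=\lambda\kappa^{-1/p}. \tag{3.3}$$
This proves the theorem. ∎

**Remark 3.1.** *For $t=1$, no rule for breaking ties reduces the constant.* Indeed, multiplying the selected coefficients in the above examples by $1+\epsilon$ makes the greedy set unique, and we can then let $\epsilon\to0$.

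We finish with estimates of the size of the constant.

**Theorem 3.2.** *For $1<p<\infty$, $p\ne2$, and $0<t\le1$,*
$$\frac dt<C(p,t)\le\frac dt\Big(1-0.27\,\frac{(p^*-1)(p^*-2)}{(p^*)^2}\Big)^{-1/p^*}.$$
*Moreover, as $p^*\to\infty$,*
$$C(p,1)=\frac{p^*}{\ln2}+\frac16-\log_2\frac{8e\ln2}3+o(1).$$

*Proof.* We may assume that $p>2$. The first assertion follows from (3.3), (2.2) and $1-3\varepsilon\le\kappa<1$.

Let $t=1$, $L:=\ln2$ and $p\to\infty$. We use the notation of the proof of Lemma 2.1. We have $d=p/L-5/2+o(1)$, and therefore $pz\to L$. Since $1\le N\le1/(1-\alpha)<2$ and $r\to1$, also $ph\to L$. Hence
$$M\to-\frac{\int_{-1}^1ye^{-Ly}\,dy}{\int_{-1}^1e^{-Ly}\,dy}=\frac53-\frac1L .$$
By (2.7), $\alpha$ has the same limit. So $p(u_2-1)=ph(1+\alpha)\to8L/3-1$, and (2.3) gives
$$\kappa\to\frac{8L}3\,e^{1-8L/3}.$$
It remains to substitute this into $C(p,1)=d\kappa^{-1/p}=d-\log_2\kappa+o(1)$. ∎

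For $p=4$ and $t=1$ we have $d=3.6034\ldots$ and $3\varepsilon=9.72/d^4<0.058$. By (3.3) this gives the bounds $3.60<C(4,1)<3.66$ quoted in Section 1.
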